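# In-place Fourier transforms of every length

Claude

*Autonomous unpublished manuscript*

**Abstract.** The in-place FFT and the in-place Truncated Fourier Transforms (TFTs) rely on roots of unity of smooth order. We remove this restriction. Over any commutative ring, the $n$ coefficients of a polynomial can be overwritten by its values at $1,q,\dots,q^{n-1}$ with $O(1)$ extra storage and $O(n\log n\log\log n)$ operations, provided that $q$ and the differences of these points are units. The cost is $O(n\log n)$ if the ring supports the radix-2 FFT. In particular, in exact arithmetic with roots of unity supplied, the complex DFT of every length can be computed in place in time $O(n\log n)$. For arbitrary read-only points whose differences are units, we evaluate and interpolate in place in time $O(n^{1+\delta})$, for any fixed $\delta>0$. We also show that the unitary Fourier matrix of every order $n\ge2$ is a product of $O(n\log n)$ unitary $2\times2$ gates on exactly $n$ coordinates, which is optimal.

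## 1 Introduction

Let $\mathcal R$ be a commutative ring, and let $f\in\mathcal R[z]$, $\deg f<n$, be stored in an array of $n$ cells. A transform is *in-place* if it overwrites this array with $n$ values of $f$ and needs only $O(1)$ further storage.

The radix-2 FFT computes the Discrete Fourier Transform (DFT) in place in $O(n\log n)$ operations when $n$ is a power of two. Prime-factor and mixed-radix methods [7, 22] extend this to lengths with bounded prime factors, but they treat a prime length as a base case. The fast algorithms for prime lengths, due to Bluestein [4] and Rader [20], reach $O(n\log n)$ in general by padding a convolution, which takes linear extra space.

Van der Hoeven's TFT [16] accepts any $n$. It was made in-place by Harvey and Roche [15], and with fewer multiplications by Sergeev [21], Arnold [2] and Coxon [9]. These algorithms choose their own points among the roots of unity of power-of-two order. So they do not compute the DFT of length $n$, and they do not apply to rings without such roots. Arnold also converted one family of these points into another, in place. We ask how freely the points of an in-place transform can be chosen.

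The closest result we know is in [19], where the complex Fourier matrix of any order $n$ is written as $O(\log^4n)$ layers of gates on exactly $n$ coordinates. The gates come from a separate polynomial-time compilation. That construction reduces the DFT to triangular Toeplitz matrices, that is, to multiplication by a power series. Dumas and Grenet [11] overwrite a vector with such a product, given a writable array holding the series. With quasi-linear multiplication, they lose a factor $\log n$ over the cost of one product. For arbitrary points, Giorgi, Grenet and Roche [13] evaluate and interpolate in quasi-linear time with constant workspace, but with separate input and output arrays.

In Section 3 we multiply and divide by an invertible power series in place, without the factor $\log n$ and without storing the series. The idea is to merge the equal diagonal blocks of a triangular Toeplitz matrix into one block, so that only one subproblem remains.

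In Section 4 we deduce an in-place transform, and its inverse, on any geometric progression whose ratio and differences are units (Theorem 11). This includes the DFT of every length. We also show that any family of linear circuits for the complex DFT yields factorizations into elementary matrices with the same order of cost (Theorem 13).

In Section 5 we treat arbitrary read-only points with unit differences in time $O(n^{1+\delta})$ (Theorem 16). We know of no earlier subquadratic algorithm for this problem in a single array. In Section 6 we show that Ailon's $\Omega(n\log n)$ lower bound for unitary gates [1] is attained at every length (Theorem 19).

Our constants are large. The algorithms of Sections 3 to 5 assume exact arithmetic. Theorems 13 and 19 concern circuits with precomputed coefficients.

## 2 Preliminaries

### 2.1 The model

We use the storage model of [15]. A *cell* holds an element of $\mathcal R$, and a *word* holds an integer of $O(\log n)$ bits. Ring operations, inversion of a unit, and arithmetic on words have unit cost. An in-place algorithm may write to its array, to $O(1)$ other cells and to $O(1)$ words. Any other input is read-only.

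We say that $\mathcal R$ *supports the FFT* if $2$ is a unit and we are given a principal root of unity whose order is the least power of two at least $n$. We fix $n$, which we may assume large, and put
$$
\mathsf M(m)=\begin{cases} m\log n&\text{if $\mathcal R$ supports the FFT,}\\ m\log n\log\log n&\text{otherwise.}\end{cases}
$$
All lengths $m$ below are $O(n)$. A *block* is a run of consecutive cells, identified with the polynomial whose coefficients it holds. We write $X[i,j)$ for cells $i,\dots,j-1$ of $X$, and $\circ$ for the pointwise product.

### 2.2 Borrowed cells

A procedure *borrows* cells if it works for any initial contents of those cells and restores them at the end. This is the setting of catalytic computation [6]. The tools in this section adapt ideas from [6, 10, 17], and we prove them in the form we need.

Let $u$ be a vector determined by the read-only input and by the contents of some blocks, called its *sources*. We call $u$ *addable at cost $t$* if each of the updates $Y\gets Y\pm u$ can be done in $t$ operations, leaving the sources and borrowed cells as they were. The target $Y$, the sources and the borrowed region are disjoint. An addable vector need not be stored anywhere.

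**Lemma 1.** *Let $L$ be a linear map, possibly depending on other sources, such that $L(W)$ is addable at cost $t'$ for a block $W$. If $u$ is addable at cost $t$, then $L(u)$ is addable at cost $2t+2t'$, with one more borrowed block of the length of $u$.*

*Proof.* Borrow $W$ and perform
$$Y\gets Y-L(W),\quad W\gets W+u,\quad Y\gets Y+L(W),\quad W\gets W-u.$$
To subtract, exchange the signs in the updates of $Y$. ∎

Thus slices, reversals and zero-paddings of addable vectors are addable. We can also *read* an entry of an addable vector: save the value of a cell, add the entry to that cell, take the difference, and restore the cell.

**Lemma 2.** *Suppose $L$ has a linear circuit with $s$ gates of bounded fan-in, which can be listed forwards and backwards in $O(s)$ operations and $O(1)$ storage. Then $L(X)$ is addable at cost $O(s)$, borrowing $s$ cells.*

*Proof.* Borrow one cell per gate, with initial contents $w$. Sweep through the gates, adding to each cell the prescribed combination of its predecessors. The output cells then hold $L(X)+L'(w)$ for some linear $L'$. Add them to $Y$ and undo the sweep. Repeat with the inputs read as zero, and this time subtract from $Y$. ∎

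### 2.3 Accumulating a product

**Lemma 3.** *The product of two blocks of length at most $m$ is addable at cost $O(\mathsf M(m))$, borrowing $O(m)$ cells.*

*Proof.* Suppose $\mathcal R$ supports the FFT. To accumulate a cyclic product, transform both sources and the target in place, accumulate the pointwise products, and invert the three transforms [10]. The required root costs $O(\log n)$ squarings. Lemma 1 supplies the zero-padding. Operands too long for the given root are cut into $O(1)$ pieces.

For general $\mathcal R$ we follow Cantor and Kaltofen [8]. Let $p\in\{2,3\}$ and $S_e=\mathcal R[y]/\Phi_{p^e}(y)$, where $\Phi_j$ is the $j$-th cyclotomic polynomial. Let $d$ be the rank of $S_e$. For $e\ge3$, put $e'=\lfloor e/2\rfloor+1$ and $r=p^{e-e'}$. Then $S_e=S_{e'}[y]/(y^r-\eta)$, where $\eta$ is the generator of $S_{e'}$. Since $pr\mid p^{e'}$, some power $\xi$ of $\eta$ is a root of $\Phi_{pr}$. Put $\zeta=\xi^r$.

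View $x,x'\in S_e$ as polynomials of degree less than $r$ over $S_{e'}$, with product $g_0+y^rg_1$. Evaluate both at the points $\xi^{pi}$ and $\xi^{pi+1}$, $0\le i<r$, and multiply pointwise. Two unnormalized inverse FFTs give $r(g_0+g_1)$ and $r(g_0+\zeta g_1)$. As $1-\zeta$ divides $p$ in $\mathbb Z[\zeta]$, we obtain $pr(g_0+\eta g_1)$ without division. Hence
$$pr\cdot xx'=C(Ax\circ Ax').\tag{1}$$
Here $\circ$ consists of $2r$ products in $S_{e'}$, of total rank $2d$. The linear maps $A$ and $C$ each consist of two length-$r$ FFTs over $S_{e'}$ and $O(1)$ further layers of $O(d)$ gates.

First unroll (1) until $e\le2$. There are $O(\log e)$ levels, and level $j$ has $O(e/2^j)$ layers of width $O(2^jd)$. This gives an identity of the same shape, with linear circuits of size $O(de\log e)$, pointwise products of bounded rank, and a factor $p^{O(e)}$ on the left. With self-sorting FFTs, the predecessors of a gate follow from its position and the parameters of its layer by $O(1)$ word operations. By Lemmas 1 and 2, this multiple of $xx'$ is addable at cost $O(de\log e)$, borrowing as many cells.

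To borrow less, treat the outermost use of (1) separately. Accumulate its $2r$ products one at a time by the method just given. Each has rank $O(\sqrt d)$, so it borrows $O(d)$ cells. Split each FFT in $A$ and $C$ into two rounds of FFTs of length $O(\sqrt r)$. Each short FFT has $O(d^{3/4}e)=O(d)$ gates, and Lemma 2 handles them one at a time. A bounded number of applications of Lemma 1 joins these parts. The cost remains $O(de\log e)$, and $O(d)$ cells are borrowed.

Taking the least $d\ge2m$ for each $p$, we can add $2^\sigma XX'$ and $3^\tau XX'$, with $\sigma,\tau=O(\log 2m)$. An integer relation $\alpha2^\sigma+\beta3^\tau=1$, found and mapped into $\mathcal R$ in $O(\log 2m)$ operations, finishes the proof. ∎

### 2.4 Polynomials in addable vectors

The next lemma is a form of the powering argument in [6]. What matters is that the factor $4$ does not depend on $P$.

**Lemma 4.** *Fix $P\in\mathbb Z[x_1,\dots,x_r]$, and let $\mathcal A$ be $\mathcal R[z]/(z^m)$ or $(\mathcal R^m,\circ)$. If a tuple $u\in\mathcal A^r$ is addable at cost $t$, then $P(u)$ is addable at cost $4t+O(\mathsf M(m))$, with $O(m)$ more borrowed cells. The implied constants depend on $P$.*

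*Proof.* By Lemmas 1 and 3 and induction on the degree, any fixed polynomial in the contents of blocks is addable at cost $O(\mathsf M(m))$. Expand
$$P(x'-x)=\sum_\alpha (x')^\alpha P_\alpha(x).$$
Borrow a tuple of blocks $W$, initially equal to $w$, and one block $Z_\alpha$ for each monomial. Perform these steps.

1. $Y\gets Y-\sum_\alpha Z_\alpha P_\alpha(W)$.
2. $W\gets W+u$; $Z_\alpha\gets Z_\alpha+W^\alpha$ for all $\alpha$; $W\gets W-u$.
3. $Y\gets Y+\sum_\alpha Z_\alpha P_\alpha(W)$.
4. $W\gets W+u$; $Z_\alpha\gets Z_\alpha-W^\alpha$ for all $\alpha$; $W\gets W-u$.

The borrowed blocks are restored, and $Y$ has gained $\sum_\alpha(w+u)^\alpha P_\alpha(w)=P(u)$. ∎

**Remark 5.** Our recursions fit in $O(1)$ words. They have depth $O(\log n)$, and each recursive procedure makes a bounded number of calls. A procedure takes its borrowed blocks from the front of the region it receives and passes on the rest. For each pending call we record only which line issued it, using $O(\log n)$ bits in all. After a return, we recover lengths and addresses by replaying this record in $O(\log n)$ operations. We charge each such call at least $\mathsf M(1)\ge\log n$, so the replays multiply the total cost by a constant. Loops and read operations that keep registers during a call are nested only to bounded depth.

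## 3 Multiplying by a power series in place

Fix an integer $k\ge8$ and put $\varepsilon=1/\log_2k$, so that $2^{\log_km}=m^\varepsilon$. Implied constants may depend on $k$. The value $k=8$ suffices until Section 5.

Let $X$ be a block of length $\ell$. We want to replace $X$ by $bX\bmod z^\ell$, where $b\in\mathcal R[[z]]$ satisfies the following hypothesis for some $t\ge0$.

> **(H)** $b(0)$ is a unit, and for each $m\le\ell$ the truncation $b\bmod z^m$ is addable at cost $t+O(\mathsf M(m))$, borrowing $O(\ell)$ cells.

We write $\ell_j=\lfloor\ell/k^j\rfloor$.

### 3.1 Adding powers of $b$ without storing them

**Lemma 6.** *Assume (H). For $j\ge0$ and $1\le m\le\ell_j$, both $b^{k^j}\bmod z^m$ and $b^{-k^j}\bmod z^m$ are addable at cost $O\big(4^j(\mathsf M(m)+m^{2\varepsilon}t)\big)$, borrowing $O(\ell)$ cells.*

*Proof.* We start with $b^{-1}$. If $m=1$, read $b(0)$ and invert it. Otherwise let $h$ be the polynomial $b^{-1}\bmod z^{\lceil m/k\rceil}$. Then $z^m$ divides $(1-bh)^k$, so
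$$b^{-1}\equiv h\sum_{i<k}(1-bh)^i\pmod{z^m}.$$
The right side is a fixed polynomial in $(b,h)$. By Lemma 4, the cost $I(m)$ satisfies
$$I(m)\le4I(\lceil m/k\rceil)+4t+O(\mathsf M(m)).$$
Since $k>4$, we get $I(m)=O(\mathsf M(m)+m^{2\varepsilon}t)$. The borrowed blocks shrink geometrically.

Now apply Lemma 4 to $b^{\pm1}\bmod z^m$ a total of $j$ times, with $P=x^k$. This gives the stated cost and borrows $O(jm)=O(\ell)$ more cells. ∎

### 3.2 Merging the diagonal blocks

Let $U$ be an invertible linear map. The three updates
$$X'\gets X'+UX,\qquad X\gets X-U^{-1}X',\qquad X'\gets X'+UX$$
send $(x,x')$ to $(-U^{-1}x',Ux)$. After a signed exchange of the blocks, we have performed
$$(X,X')\gets(UX,\;U^{-1}X').\tag{2}$$
This is the identity behind Whitehead's lemma in $K$-theory. It was used for integer transforms in [12].

Multiplication by a series $c$ modulo $z^{km}$ is a block lower triangular map. Its $k$ diagonal blocks all equal $U$, multiplication by $c$ modulo $z^m$. Treating each of them recursively costs a logarithmic factor. We use instead
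$$\operatorname{diag}(U,\dots,U)=\operatorname{diag}(U^k,I,\dots,I)\cdot\operatorname{diag}(U^{1-k},U,\dots,U).$$
The right-hand factor takes $k-1$ applications of (2). The left-hand factor is a *single* multiplication by a power series, namely $c^k$, on $m$ cells. Passing from $c$ to $c^k$ multiplies the cost per coefficient by $4$, while the length is divided by $k$. So the costs decrease geometrically.

> **Procedure Multiply$(X,\ell,b)$**
>
> **Input:** a block $X$ of length $\ell$, and a series $b$ satisfying (H).
>
> **Result:** $X$ holds $bX\bmod z^\ell$.
>
> For $j=0,1,\dots$, while $\ell_j>0$, perform the following stage. Write $c=b^{k^j}$, $m=\ell_{j+1}$ and $X_i=X[im,(i+1)m)$.
>
> 1. For $e=\ell_j-1$ down to $km$: multiply cell $e$ by $c(0)$, then add to it the coefficient of $z^e$ in $c\cdot X[0,e)$.
> 2. For $i=k-1$ down to $1$: add $c^{-1}w_i\bmod z^m$ to $X_i$, where $w_i=\big(c\cdot X[0,im)\big)\ \mathrm{quo}\ z^{im}$.
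> 3. For $i=1$ to $k-1$: set $(X_i,X_0)\gets(cX_i,\,c^{-1}X_0)\bmod z^m$ by (2).

The invariant at the start of stage $j$ is that multiplying $X[0,\ell_j)$ by $c$ modulo $z^{\ell_j}$ would produce the final result.

Step 1 gives their final values to the fewer than $k$ cells beyond $X_{k-1}$. If $m=0$ we are done. Otherwise let $x_i$ be the contents of $X_i$ at the start of the stage. For $i\ge1$, the final value of $X_i$ should be $cx_i+w_i\bmod z^m$. Step 2 runs downwards, so it forms each $w_i$ from unchanged cells and leaves $x_i+c^{-1}w_i$. Step 3 turns this into the final value and leaves $c^{1-k}x_0$ in $X_0$. It remains to multiply $X_0$ by $c^k$, which is the invariant for $j+1$.

Stage $j$ adds a bounded number of vectors. Each is built from cells outside its target and from $c^{\pm1}\bmod z^{\ell_j}$ by a bounded number of products and slices. The scalar $c(0)$ takes $O(j)$ multiplications once $b(0)$ has been read. By Lemmas 1, 4 and 6, the stage costs
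$$O\big(4^j(\mathsf M(\ell_j)+\ell_j^{2\varepsilon}t)\big)=O\big((4/k)^j\,\mathsf M(\ell)+\ell^{2\varepsilon}t\big).$$
Each step can be undone at the same cost. Summing over $j$ proves the following.

**Lemma 7.** *Under (H), a block $X$ of length $\ell$ can be replaced by $bX\bmod z^\ell$, or by $b^{-1}X\bmod z^\ell$, at cost $O(\mathsf M(\ell)+t\,\ell^{2\varepsilon}\log2\ell)$, borrowing $O(\ell)$ cells.*

### 3.3 Borrowing from the array itself

**Lemma 8.** *Suppose a step acts on at most two blocks of a length-$n$ array, of total length at most $2\lceil n/s\rceil$, and borrows at most $C\lceil n/s\rceil$ cells. If $n\ge s\ge6C+4$, the borrowed region can be placed inside the array.*

*Proof.* The remaining cells form at most three runs. Since $\lceil n/s\rceil\le2n/s$, the longest has length at least $(n-2\lceil n/s\rceil)/3\ge C\lceil n/s\rceil$. ∎

Whenever we use this lemma, $C$ is independent of $s$, so $s$ can be a constant. Arrays with $n<s$ fit in the extra storage.

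Call $b$ *listable* if, for each $m\le n$, its first $m$ coefficients can be produced in order with $O(m)$ operations and $O(1)$ storage. A series in a read-only array is listable. A listable series with $b(0)$ a unit satisfies (H) with $t=0$.

To multiply a whole array by such a series, cut it into blocks $X_1,\dots,X_s$ of length at most $\lceil n/s\rceil$. For $i=s$ down to $1$, apply Multiply to $X_i$, and then add to $X_i$ the contribution of each $X_l$ with $l<i$.

That contribution is a slice of the product of $X_l$ with a window of fewer than $2\lceil n/s\rceil$ consecutive coefficients of $b$. The window is addable at cost $O(n)$ with no borrowing. So there are $O(s^2)$ steps, each of which costs $O(\mathsf M(n))$ and satisfies Lemma 8. Running them backwards divides by $b$.

**Theorem 9.** *Let $b\in\mathcal R[[z]]$ be listable, with $b(0)$ a unit. A polynomial $f$ of degree less than $n$ can be replaced in place by $bf\bmod z^n$, or by $f/b\bmod z^n$, in $O(\mathsf M(n))$ operations.*

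**Corollary 10.** *Let $B$ be a read-only monic polynomial of degree $d<n$. A polynomial $f$ of degree less than $n$ can be replaced in place by $f\bmod B$, followed by $Q=f\ \mathrm{quo}\ B$, in $O(\mathsf M(n))$ operations.*

*Proof.* Reverse the top $n-d$ cells, divide them by $z^dB(1/z)$ modulo $z^{n-d}$, and reverse again. They now hold $Q$. Subtract $BQ\bmod z^d$ from the low $d$ cells, piece by piece as above. ∎

## 4 An in-place transform of every length

### 4.1 Geometric progressions

Let $q\in\mathcal R$ be a unit such that $q^i-1$ is a unit for $0<i<n$. Over a field, this says that $q$ is nonzero and has order at least $n$. Evaluation at $1,q,\dots,q^{n-1}$ has the matrix $V=(q^{ij})_{0\le i,j<n}$. We recall its factorization through the Newton basis, as used in [5, 19].

Put $g_i=\prod_{l=1}^i(q^l-1)$, with $g_0=1$. The $q$-binomial theorem gives
$$z^j=\sum_{h\le j}\frac{g_j}{g_h\,g_{j-h}}\prod_{l=0}^{h-1}(z-q^l).$$
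At $z=q^i$, the product equals $q^{h(h-1)/2}g_i/g_{i-h}$ if $h\le i$, and vanishes otherwise. Therefore
$$V=\Delta\,T\,\Delta'\,T^{\mathsf t}\,\Delta,\qquad \Delta=\operatorname{diag}(g_i),\quad\Delta'=\operatorname{diag}\big(q^{i(i-1)/2}/g_i\big),\tag{3}$$
where $T$ is multiplication by $b=\sum_{i<n}z^i/g_i$ modulo $z^n$.

The transpose $T^{\mathsf t}$ is $T$ conjugated by reversal of the array. Running products generate the coefficients of $b$ and both diagonals with $O(1)$ storage. In particular, $b$ is listable. All five factors are invertible, so Theorem 9 yields our main result.

**Theorem 11.** *Let $\mathcal R$ be a commutative ring, and suppose that $q$ and $q^i-1$, $0<i<n$, are units. The map*
$$f\longmapsto\big(f(1),f(q),\dots,f(q^{n-1})\big),\qquad\deg f<n,$$
*and its inverse can be computed in place in $O(n\log n\log\log n)$ operations. If $\mathcal R$ supports the FFT, then $O(n\log n)$ operations suffice.*

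**Corollary 12.** *These bounds hold for the DFT and inverse DFT at any principal $n$-th root of unity $\omega$, provided $n$ is a unit. In particular, given $e^{2\pi i/n}$ and $e^{2\pi i/N}$, with $N$ the least power of two at least $n$, the complex DFT of length $n$ can be computed in place, in natural order, in $O(n\log n)$ operations.*

*Proof.* For $0<j<n$ we have $n=\sum_{i<n}(1-\omega^{ij})$, which is a multiple of $1-\omega^j$. Hence $\omega^j-1$ is a unit. ∎

### 4.2 Comparison with unrestricted circuits

Exact complex Fourier circuits can have fewer than $n\log n$ gates [19]. If coefficients may be precomputed, any such saving is available on $n$ cells. An *elementary matrix* scales one coordinate by a nonzero constant, or adds a multiple of one coordinate to another.

**Theorem 13.** *Let $\lambda\ge1$. Suppose that, for each power of two $m\le n$, the complex DFT of length $m$ has a linear circuit with at most $\lambda m$ gates of fan-in two. Then the complex DFT matrix of order $n$ is a product of $O(\lambda n)$ elementary $n\times n$ matrices.*

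*Proof.* First take a large power of two $N\le n$. One Cooley–Tukey step reduces the DFT of length $N$ to a permutation, a diagonal matrix and two rounds of shorter DFTs. Each round has an even number of disjoint transforms of a common length $m\le\sqrt{2N}$.

Group these transforms in pairs. An inverse DFT is a DFT up to a permutation and a scalar, so (2) performs a pair. Its three updates come from Lemma 2, applied to the smaller of the given circuit and the radix-2 FFT. They take $O(\lambda m)$ elementary operations and borrow $O(m\log m)$ cells, which are available among the other $N-2m$. So the DFT of length $N$ takes $O(\lambda N)$ elementary operations on its own cells. For bounded $N$ this is trivial.

As in Lemma 3, the product of a length-$m$ block by a *fixed* polynomial of length $m\le n/4$ is now addable with $O(\lambda m)$ elementary operations and $O(m)$ borrowed cells. Apply (3) and the algorithm of Theorem 9, treating every $b^{\pm k^j}$ and every window of $b$ as a fixed polynomial. All steps are then linear, and stage $j$ of Multiply costs $O(\lambda\ell_j)$. The total is $O(\lambda n)$. ∎

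The algorithm of [19] gives linear circuits of size $O(m(\log m)^{1-10^{-13}})$. Thus the DFT matrix of every order $n\ge2$ is a product of $O(n(\log n)^{1-10^{-13}})$ elementary matrices.

## 5 In-place transforms at arbitrary points

Let $a_0,\dots,a_{n-1}\in\mathcal R$ be read-only, with $a_i-a_j$ a unit for $i\ne j$. For an interval $I$ of indices, put $P_I=\prod_{i\in I}(z-a_i)$ and $f(I)=(f(a_i))_{i\in I}$.

We now take $k$ large. We write $\mathsf M^*(m)$ for any bound of the form $O(m^{c\varepsilon}\mathsf M(m))$ in which $c$ is an absolute constant, independent of $k$.

### 5.1 Adding remainders and values

**Lemma 14.** *Let $I$ be an interval and $X$ a block, both of length at most $m$. Then $P_I$, $X\bmod P_I$ and $X(I)$ are addable at cost $\mathsf M^*(m)$. At the same cost, $X$ can be overwritten by its remainder and quotient on division by $P_I$. Each procedure borrows $O(m)$ cells.*

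*Proof.* For $|I|<k$, the polynomial $P_I$ can be computed in the extra storage. Otherwise cut $I$ into $k$ nearly equal intervals $J$. Lemma 4, with $P=x_1\cdots x_k$ and precision $z^{m+1}$, bounds the cost of adding $P_I$ by
$$A(m)\le4k\,A(\lceil m/k\rceil)+O(\mathsf M(m)).$$
Hence $A(m)=O(m^{2\varepsilon}\mathsf M(m))$.

By Lemma 1, the reversal of $P_I$ satisfies (H) with $t=\mathsf M^*(m)$. The reversed quotient of $X$ by $P_I$ is a truncation of the reversal of $X$ divided by the reversal of $P_I$. By Lemmas 1, 4 and 6, the quotient, and then the remainder, are addable at cost $\mathsf M^*(m)$. To overwrite $X$, follow Corollary 10, using Lemma 7 for the division.

For the values, Lemma 1 lets us first reduce modulo $P_I$, so assume that $X$ has length $|I|$. If $|I|<k$, use Horner's rule. Otherwise, for each subinterval $J$, the vector $X(J)$ is a linear function of $X\bmod P_J$. Lemma 1 bounds the cost by
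$$E(m)\le2k\,E(\lceil m/k\rceil)+\mathsf M^*(m),$$
so $E(m)=\mathsf M^*(m)$. In both recursions the borrowed blocks shrink geometrically. ∎

One more use of Lemma 1 shows that $P_J(I)$ is addable at cost $\mathsf M^*(m)$ whenever $|I|,|J|\le m$. If $I$ and $J$ are disjoint, its entries are units.

### 5.2 Scaling by a vector that is not stored

We will need to multiply a block pointwise by $P_J(I)$. Reading its entries one by one would take at least quadratic time, so we merge diagonal blocks once more.

**Lemma 15.** *Let $u\in\mathcal R^m$ be a vector of units that depends only on the read-only input. Suppose $u$ is addable at cost $\mathsf M^*(m)$, borrowing $O(m)$ cells. Then $X\gets u\circ X$ and its inverse can be performed at cost $\mathsf M^*(m)$, borrowing $O(m)$ cells.*

*Proof.* Put $u_0=u$. Given $u_j$, of length $m_j=\lfloor m/k^j\rfloor$, cut it into pieces $v_1,\dots,v_k$ of length $m_{j+1}$ and fewer than $k$ spare entries. Define $u_{j+1}=v_1\circ\cdots\circ v_k$. By Lemmas 1 and 4, the cost of adding $u_j$ satisfies $t_{j+1}\le8t_j+O(\mathsf M(m))$. Since $8^j\le m^{3\varepsilon}$ whenever $m_j>0$, all these costs are at most some $\tau=\mathsf M^*(m)$, with $\tau\ge\mathsf M(m)$.

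Next we add the pointwise inverse $u_j^{-1}$. The spare entries are read and inverted individually. The remaining entries form $L(u_{j+1}^{-1})$, where
$$L(W)=\Big(W\circ\prod_{l\ne i}v_l\Big)_{1\le i\le k}.$$
The map $L$ is linear, and $L(W)$ is addable at cost $O(\tau)$ by Lemma 4. By Lemma 1, the cost of adding $u_j^{-1}$ satisfies $t'_j\le2t'_{j+1}+O(\tau)$. Thus $t'_j=O(m^\varepsilon\tau)$.

To scale a block by $u_j$, cut it into $X_1,\dots,X_k$ and spare cells in the same way. Scale the spare cells individually. For $i=2,\dots,k$, use (2) to perform
$$(X_i,X_1)\gets(v_i\circ X_i,\;v_i^{-1}\circ X_1).$$
It remains only to scale $X_1$ by $u_{j+1}$. There are $O(\log 2m)$ such stages, each reversible and of cost $O(m^\varepsilon\tau)$. The nested calls borrow $O(\sum_jm_j)=O(m)$ cells. ∎

### 5.3 Replacing remainders by values

Like Arnold's TFT [2], our algorithm first breaks $f$ into successive remainders and then corrects each block using the earlier ones.

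> **Procedure Evaluate$(X,I,s)$**
>
> **Input:** a block $X$ of length $|I|$ holding $f$, and an integer $s\ge2$, with $|I|=1$ or $|I|\ge s$.
>
> **Result:** $X$ holds $f(I)$.
>
> 1. If $|I|=1$, return. Otherwise cut $I$ into nearly equal intervals $I_1,\dots,I_s$, and $X$ into matching blocks $X_1,\dots,X_s$. Write $P_j=P_{I_j}$.
> 2. For $j=1$ to $s-1$: divide the polynomial held in $X_j,\dots,X_s$ by $P_j$, leaving the remainder in $X_j$ and the quotient after it.
> 3. For $j=s$ down to $1$: call Evaluate$(X_j,I_j,2)$. Then, for $l=j-1$ down to $1$, perform $X_j\gets P_l(I_j)\circ X_j$ and $X_j\gets X_j+X_l(I_j)$.

After step 2, the blocks hold polynomials $r_1,\dots,r_s$ with
$$f=r_1+P_1\big(r_2+P_2(\cdots+P_{s-1}r_s)\big).$$
At the points of $I_j$, the terms after $r_j$ vanish. Step 3 evaluates the rest by Horner's rule. Since $j$ decreases, each $X_l$ with $l<j$ still holds $r_l$ when it is used. This proves correctness.

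We carry out step 2 by long division in windows. Let $d=\deg P_j$. Divide the top $2d$ unfinished cells, or all of them if fewer remain, by $P_j$. The quotient cells of this window are then final, and its $d$ remainder cells stay unfinished. Repeat until only $d$ unfinished cells remain. This takes $O(s)$ windows.

For $s=2$ and $|I|=m$, Lemmas 14 and 15 bound the work outside the two recursive calls by $\mathsf M^*(m)$. The whole call therefore costs $\mathsf M^*(m)$ and borrows $O(m)$ cells.

For the full array we take $s$ to be a large constant. Each window division, recursive call, scaling and addition acts on at most two blocks, of total length at most $2\lceil n/s\rceil$. It borrows $O(\lceil n/s\rceil)$ cells, with a constant independent of $s$. By Lemma 8 the algorithm is in-place. Its cost is $O(n^{c\varepsilon}\mathsf M(n))$ for an absolute constant $c$, and every step can be undone. Choosing $k$ with $c\varepsilon<\delta$ gives the following.

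**Theorem 16.** *Fix $\delta>0$. Let $a_0,\dots,a_{n-1}$ be read-only elements of a commutative ring, whose pairwise differences are units. Evaluation of a polynomial of degree less than $n$ at these points, and interpolation from them, can be performed in place in $O(n^{1+\delta})$ operations. The constants in the time and storage bounds depend only on $\delta$.*

We do not know whether quasi-linear time is possible here.

## 6 Computing the DFT by way of unitary gates

Let $F_n=n^{-1/2}(e^{2\pi ijl/n})_{0\le j,l<n}$. In this section a *gate* is a unitary map that acts on two coordinates and fixes the others. Let $G(n)$ be the least number of gates on $\mathbb C^n$ whose product is $F_n$. Ailon [1, Theorem 2.1] proved that
$$G(n)\ge\tfrac12n\log_2n.$$
For powers of two, the FFT gives $G(n)=O(n\log n)$. The factors in (3) are not unitary, so other lengths need a different construction.

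A permutation or unitary diagonal matrix on $m$ coordinates takes at most $m$ gates. Also, $F_m^{-1}$ differs from $F_m$ by a permutation.

### 6.1 Two transforms at once

We combine Bluestein's identity [4] with oblivious amplitude amplification [3]. Mosca and Zalka [18] used amplitude amplification to obtain exact quantum Fourier transforms of any order, with auxiliary registers.

**Lemma 17.** *For each $m\ge1$, some unitary matrix of the form $F_m\oplus K$, of order less than $8m$, is a product of $O(m\log2m)$ gates.*

*Proof.* Write $F_m=DTD$, where $D=\operatorname{diag}(e^{\pi ij^2/m})$ and $T_{jl}=m^{-1/2}e^{-\pi i(j-l)^2/m}$. The Toeplitz matrix $T$ is unitary. Let $N$ be the power of two with $2m\le N<4m$. Embed $T$ as the top left corner of an $N\times N$ circulant $Z$, with zeros on the unused cyclic diagonals. The eigenvalues of $Z$ have the form
$$m^{-1/2}\sum_{|d|<m}e^{2\pi i(\beta d-d^2/(2m))},\qquad\beta\in\mathbb R.$$
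Van der Corput's estimate [14, Theorem 2.2] says that, if $\phi$ is real and $|\phi''|=\rho>0$ on an interval of length $L$, then the sum of $e^{2\pi i\phi(d)}$ over its integers is $O(L\rho^{1/2}+\rho^{-1/2})$. With $\rho=1/m$, it shows that $\|Z\|\le c_0$ for an absolute constant $c_0$.

Fix an integer $h\ge1$ such that $\theta=\pi/(4h+2)$ satisfies $c_0\sin\theta\le1$. Then
$$(\sin\theta)Z=F_N^{-1}\operatorname{diag}(\sigma_j)F_N,\qquad|\sigma_j|\le1.$$
Let $\Sigma$ act on each pair of coordinates $(j,N+j)$ of $\mathbb C^{2N}$ by the gate
$$\begin{pmatrix}\sigma_j&-\nu_j\\ \nu_j&\bar\sigma_j\end{pmatrix},\qquad\nu_j=\sqrt{1-|\sigma_j|^2}.$$
The matrix $B=(F_N^{-1}\oplus I)\,\Sigma\,(F_N\oplus I)$ takes $O(m\log2m)$ gates. Its top left $m\times m$ corner is $(\sin\theta)T$.

Let $\Pi$ be the projection onto the first $m$ coordinates, and let $\Pi'=B\Pi B^*$. For a unit vector $x$ in the image of $\Pi$, we have
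$$Bx=\sin\theta\;Tx+\cos\theta\;y,$$
where $y$ is a unit vector with $\Pi y=0$. Since $T$ is unitary, $\Pi'Tx=\sin\theta\;Bx$. Thus $\Pi$ and $\Pi'$ preserve the plane spanned by $Tx$ and $y$, and project it onto the lines through $Tx$ and $Bx$ respectively.

On this plane, $Q=(2\Pi'-I)(I-2\Pi)$ is the reflection fixing $y$ followed by the reflection fixing $Bx$. It is therefore the rotation by $2\theta$ from $y$ towards $Tx$. As $(2h+1)\theta=\pi/2$, we get $Q^hBx=Tx$.

The unitary matrix $Q^hB$ consequently has the form $T\oplus K$. It is a product of $2h+1$ factors $B^{\pm1}$ and $2h$ diagonal sign matrices. Multiplying on both sides by $D\oplus I$ completes the proof. ∎

As in (2), the unwanted part cancels when a transform is paired with its inverse.

**Corollary 18.** *If $n\ge9m$, then $F_m\oplus F_m\oplus I_{n-2m}$ is a product of $O(m\log2m)$ gates.*

*Proof.* Set aside fewer than $7m$ coordinates, outside the two blocks, for $K$ to act on. Apply $F_m\oplus K$ to the first block and these coordinates. Then apply its inverse to the second block and the same coordinates. The result is $F_m\oplus F_m^{-1}\oplus I$. Finally, permute the second block. ∎

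### 6.2 Making room

It remains to break $F_n$ into pairs of transforms short enough for Corollary 18. We use two classical reductions.

For $a,b\ge2$, the Cooley–Tukey factorization expresses $F_{ab}$ through $b$ copies of $F_a$, $a$ copies of $F_b$, one diagonal matrix and one permutation. Hence
$$\frac{G(ab)}{ab}+2\le\Big(\frac{G(a)}a+2\Big)+\Big(\frac{G(b)}b+2\Big).\tag{4}$$

For an odd prime $p$, order the nonzero row indices of $F_p$ by the powers of a primitive root, and the nonzero column indices by the powers of its inverse. The lower right block of order $p-1$ becomes a circulant [20]. Conjugation by $1\oplus F_{p-1}$ diagonalizes this block. It also turns the constant vectors bordering the block into multiples of the first basis vector. What is left is one gate together with a unitary diagonal matrix. So $F_p$ consists of two successive copies of $F_{p-1}$ and $O(p)$ other gates.

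This second reduction doubles the work, but we need it only to bounded depth. Fix a prime $p>16$, and work in $\mathbb C^p$. For $2m\le p$, let $G_2(m)$ be the number of gates needed for $F_m\oplus F_m\oplus I_{p-2m}$. This does not depend on which coordinates carry the two transforms. Put
$$H(x)=\max_{1\le m\le x}G_2(m)/m.$$
Corollary 18 gives $H(p/9)=O(\log p)$.

Let $m\le x\le p/2$, with $x\ge2$. We apply the reductions to both copies of $F_m$ in step, so that the smaller transforms also occur in pairs.

- If $m\le3$, then $G_2(m)=O(1)$.
- If $m$ is composite, both factors are at most $x/2$. So $G_2(m)/m\le2H(x/2)+O(1)$.
- If $m\ge5$ is prime, then $G_2(m)\le2G_2(m-1)+O(m)$, and $m-1$ is composite.

It follows that $H(x)\le4H(x/2)+O(1)$. Three applications give
$$H(p/2)\le64\,H(p/16)+O(1)=O(\log p).$$

Finally, $F_{p-1}$ consists of a pair of transforms of length $(p-1)/2$ and $O(p)$ other gates. Therefore
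$$G(p)\le2\,G_2\big((p-1)/2\big)+O(p)=O(p\log p).$$
So there is an absolute constant $C$ with $G(p)/p+2\le C\log_2p$ for every prime $p$. By (4), the same inequality holds for every $n\ge2$. With Ailon's bound, this determines the order of $G(n)$.

**Theorem 19.** *There is an absolute constant $C$ such that, for every $n\ge2$, the least number $G(n)$ of unitary $2\times2$ gates on $\mathbb C^n$ whose product is exactly $F_n$ satisfies*
$$\tfrac12n\log_2n\le G(n)\le Cn\log_2n.$$

## References

[1] N. Ailon. A lower bound for Fourier transform computation in a linear model over 2×2 unitary gates using matrix entropy. arXiv:1305.4745, 2013.

[2] A. Arnold. A new Truncated Fourier Transform algorithm. *ISSAC*, 2013. arXiv:1210.4960.

[3] D. W. Berry, A. M. Childs, R. Cleve, R. Kothari and R. D. Somma. Exponential improvement in precision for simulating sparse Hamiltonians. *STOC*, 2014.

[4] L. I. Bluestein. A linear filtering approach to the computation of discrete Fourier transform. *IEEE Trans. Audio Electroacoust.* 18, 1970.

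[5] A. Bostan and É. Schost. Polynomial evaluation and interpolation on special sets of points. *J. Complexity* 21:420–446, 2005.

[6] H. Buhrman, R. Cleve, M. Koucký, B. Loff and F. Speelman. Computing with a full memory: catalytic space. *STOC*, 2014.

[7] C. S. Burrus and P. W. Eschenbacher. An in-place, in-order prime factor FFT algorithm. *IEEE Trans. Acoust. Speech Signal Process.* 29:806–817, 1981.

[8] D. G. Cantor and E. Kaltofen. On fast multiplication of polynomials over arbitrary algebras. *Acta Informatica* 28:693–701, 1991.

[9] N. Coxon. An in-place truncated Fourier transform. arXiv:2101.09005, 2021.

[10] J.-G. Dumas and B. Grenet. In-place accumulation of fast multiplication formulae. *ISSAC*, 2024. arXiv:2307.12712.

[11] J.-G. Dumas and B. Grenet. In-place fast polynomial modular remainder. *ISSAC*, 2024.

[12] R. Geiger, Y. Yokotani, G. Schuller and J. Herre. Improved integer transforms using multi-dimensional lifting. *ICASSP*, 2004.

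[13] P. Giorgi, B. Grenet and D. S. Roche. Fast in-place algorithms for polynomial operations: division, evaluation, interpolation. *ISSAC*, 2020. arXiv:2002.10304.

[14] S. W. Graham and G. Kolesnik. *Van der Corput's Method of Exponential Sums*. Cambridge University Press, 1991.

[15] D. Harvey and D. S. Roche. An in-place truncated Fourier transform and applications to polynomial multiplication. *ISSAC*, 2010. arXiv:1001.5272.

[16] J. van der Hoeven. The truncated Fourier transform and applications. *ISSAC*, 2004.

[17] A. Morrison Orozco, N. Sheffield and R. Williams. Computing faster with a full memory: catalytic algorithms break time-space lower bounds. arXiv:2610.24377, 2026.

[18] M. Mosca and C. Zalka. Exact quantum Fourier transforms and discrete logarithm algorithms. *Int. J. Quantum Inf.* 2, 2004.

[19] OpenAI. An explicit power saving for the exact discrete Fourier transform. Preprint, github.com/openai/math, September 2026.

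[20] C. M. Rader. Discrete Fourier transforms when the number of data samples is prime. *Proc. IEEE* 56, 1968.

[21] I. S. Sergeev. Regular estimates for the complexity of polynomial multiplication and truncated Fourier transform (in Russian). *Prikl. Diskr. Mat.*, 2011.

[22] C. Temperton. Self-sorting in-place fast Fourier transforms. *SIAM J. Sci. Stat. Comput.* 12, 1991.
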